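# Universal Approximation by Isotropic Convolutional Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when convolutional networks with scalar channels and radial kernels approximate every continuous operator that commutes with the rigid motions of $\mathbb R^d$. In the plane, two convolution layers suffice and one does not. In dimensions $d=3,4,5$, it is enough to use $d$ layers. From dimension six on, no depth suffices. In every dimension, $\max(2,d)$ layers approximate everything that deeper networks approximate, and they are universal on periodic inputs. The inputs are arbitrary continuous fields, with no assumption of smoothness, decay, or genericity. The proof shows that two fields with equal features share a Riemannian quotient near the points of comparison, and then establishes the rigidity of this quotient.

## 1. Introduction

Networks for images, volumes, and physical fields are often required to commute with rotations and reflections as well as translations. There are two common designs. Group convolutional and steerable networks attach an orientation to their hidden features [5, 20]. Isotropic networks keep scalar channels, which forces every kernel to be radial. The second design includes Fourier neural operators with radial multipliers [10] and, on the sphere, zonal convolutional networks [7] and spherical Fourier neural operators [2]. A radial kernel does not respond to direction, and isotropy is commonly regarded as a loss of expressive power [8, 20]. We study whether anything is lost once such kernels alternate with pointwise nonlinearities.

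The available approximation theorems use oriented features. Yarotsky [21] approximates maps equivariant under the orientation-preserving motions of the plane. His hidden features carry angular frequencies, and both the frequencies and the depth grow with the accuracy. Kumagai and Sannai [11] obtain universality with hidden features indexed by the group. For finite point clouds, message passing with distances alone fails at every depth [18], while tests that label tuples of points succeed after three rounds [6].

A related line of work is geometric. On spheres and other compact homogeneous spaces, algebras of polynomials preserved by the Laplacian correspond to decompositions into equidistant submanifolds [13, 15]. Riemannian foliations of spheres with leaves of dimension at most three are homogeneous [9, 19], but isometries between orbit spaces need not lift [14]. These results concern compact spaces and algebras closed under arbitrarily many operations. To our knowledge, they have no counterpart for a fixed number of layers acting on continuous fields on $\mathbb R^d$, and universality of isotropic networks has been open even in the plane.

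This leaves three questions. Are isotropic networks universal? If so, does a fixed number of layers suffice? How do the answers depend on the dimension and on the class of inputs? Theorem 6.1 and Proposition 6.3 answer them as follows.

**Main result.** *Isotropic networks on $\mathbb R^d$ are universal for continuous equivariant operators if and only if $d\le5$. In that case $\max(2,d)$ convolution layers suffice. Two layers are optimal for $d\le2$ and insufficient for $d\ge4$. In every dimension, networks with $\max(2,d)$ layers approximate all deeper isotropic networks and are universal on periodic inputs.*

Section 2 defines the networks and reduces approximation to completeness. Section 3 constructs a common quotient of two indistinguishable fields, and §4 proves its rigidity. Section 5 treats two layers in the plane. Section 6 assembles the approximation theorem and its obstructions, and §7 lists the remaining questions.

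## 2. Setting and network architecture

### 2.1. Fields, targets, and networks

The inputs form the space $\mathcal X=C(\mathbb R^d,\mathbb R^c)$ with the topology of locally uniform convergence. A *target* is a continuous map $\mathcal T:\mathcal X\to C(\mathbb R^d,\mathbb R^{c'})$ such that $\mathcal T(f\circ Q)=(\mathcal Tf)\circ Q$ for every rigid motion $Q$. Rigid motions include reflections. A field is *periodic* if it is invariant under some lattice of full rank.

**Definition 2.1 (Isotropic network).** An isotropic network of depth $T$ maps $f$ to $h_T$, where
$$
h_0(x)=\phi_0(f(x)),\qquad h_t(x)=\phi_t\bigl(h_{t-1}(x),(K_t*h_{t-1})(x)\bigr),\quad 1\le t\le T .
$$
Each kernel $K_t$ is a continuous, compactly supported, matrix-valued function of $|x|$. Each $\phi_t$ is a multilayer perceptron with a fixed continuous nonpolynomial activation. The widths and the kernel supports are unrestricted.

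Every isotropic network is itself a target.

**Definition 2.2 (Universality).** Let $\mathcal Y\subseteq\mathcal X$ be translation invariant. Depth $T$ *approximates* $\mathcal T$ on $\mathcal Y$ if, for all compact sets $\mathcal K\subseteq\mathcal Y$ and $D\subset\mathbb R^d$, the map $(f,x)\mapsto\mathcal Tf(x)$ is a uniform limit on $\mathcal K\times D$ of networks of depth $T$. Depth $T$ is *universal* on $\mathcal Y$ if this holds for every target.

When $\mathcal K$ is translation invariant, the approximation is uniform over all $x\in\mathbb R^d$. An example is the set of fields with given bounds on their values and Lipschitz constants.

### 2.2. Completeness and universal approximation

Let $\mathcal F_0$ consist of the operators $f\mapsto g\circ f$ with $g$ scalar, bounded, and continuous. Let $\mathcal F_{t+1}$ consist of the operators
$$
f\mapsto\phi\bigl(a_1f,\dots,a_nf,\;k_1*a_1f,\dots,k_n*a_nf\bigr),\qquad a_i\in\mathcal F_t,
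\tag{2.1}
$$
with $\phi$ bounded and continuous and $k_i$ radial, continuous, and compactly supported. These *features* form an increasing sequence of unital algebras. We write $(f,x)\sim_t(f',y)$ if $af(x)=af'(y)$ for all $a\in\mathcal F_t$.

**Definition 2.3 (Completeness).** Depth $T$ is *complete* on $\mathcal Y$ if, for $f,f'\in\mathcal Y$, the relation $(f,0)\sim_T(f',0)$ implies $f'\circ Q=f$ for some $Q\in O(d)$.

The next lemma is the usual passage between separation and approximation; see [1, 4] and [16, §5]. We use the Stone–Weierstrass theorem in the following form. On a compact space, the closure of a unital algebra of continuous functions contains every continuous function that is constant on the classes the algebra fails to separate.

**Lemma 2.4.** *Depth $T$ approximates a target on $\mathcal Y$ if and only if the target is constant on the classes of $\sim_T$ in $\mathcal Y\times\mathbb R^d$. Depth $T$ is universal on $\mathcal Y$ if and only if it is complete on $\mathcal Y$.*

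*Proof.* On $\mathcal K\times D$, a network or a feature evaluates its pointwise maps only on bounded sets. Each output channel of a network therefore agrees there with an element of $\mathcal F_T$. Conversely, each element of $\mathcal F_T$ is a uniform limit of networks, because perceptrons are dense on compact sets [12]. The Stone–Weierstrass theorem gives the first claim, and with it the implication from completeness to universality.

Suppose $(f,0)\sim_T(f',0)$ but the fields are not related by $O(d)$. Choose a metric on $\mathcal X$ and set $F(g)=\min_{Q\in O(d)}\operatorname{dist}(g\circ Q,f)$. Then $\mathcal Tg(x)=F(g(x+\cdot))$ is a target that separates $(f,0)$ from $(f',0)$. ∎

## 3. Common quotients at fixed depth

Fix $f,f'\in\mathcal X$. Let $M$ be the disjoint union of two copies of $\mathbb R^d$, with origins $o$ and $o'$, and let $r$ be the distance to the origin in each copy. We evaluate features on $f$ in the first copy and on $f'$ in the second. They become functions on $M$, and $\sim_t$ becomes a relation on $M$.

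### 3.1. Analytic features

Let $\mathcal C_t$ be the algebra of continuous functions on $M$ that are constant on the classes of $\sim_t$. We use the following fact repeatedly:
$$
\text{if }p\sim_{t+1}q,\text{ every }b\in\mathcal C_t\text{ has the same spherical means about }p\text{ and }q.
\tag{3.1}
$$
For $b\in\mathcal F_t$ this follows by varying the kernel in (2.1). The general case follows from the Stone–Weierstrass theorem on the union of the two spheres.

For smooth $b$, the numbers $\Delta^jb(p)$ are nonzero multiples of the even Taylor coefficients of the spherical mean as a function of the radius. Hence $b\in\mathcal C_t$ implies $\Delta^jb\in\mathcal C_{t+1}$ for all $j$. Define
$$
\begin{aligned}
U_1&=\operatorname{span}\{\Delta^je^{\sigma\Delta}a:\ a\in\mathcal F_0,\ \sigma>0,\ j\ge0\},\\
U_{t+1}&=\operatorname{span}\{\Delta^jp:\ p\text{ a polynomial in elements of }U_t,\ j\ge0\},
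\end{aligned}
$$
where $e^{\sigma\Delta}$ is convolution with the heat kernel. These spaces increase with $t$, are preserved by $\Delta$, consist of real analytic functions, and satisfy $U_t\subseteq\mathcal C_t$. For $u,v\in U_t$,
$$
\langle\nabla u,\nabla v\rangle=\tfrac12\bigl(\Delta(uv)-u\Delta v-v\Delta u\bigr)\in U_{t+1}.
\tag{3.2}
$$
Let $Q$ be a rigid motion from the first copy to the second. Analytic continuation and the limit $\sigma\to0$ give
$$
v\circ Q=v\text{ on a nonempty open set for all }v\in U_1\quad\Longrightarrow\quad f'\circ Q=f.
\tag{3.3}
$$

The *rank* of a space of analytic functions is the largest dimension spanned by its differentials at a point of $M$. Write $\rho_t$ for the rank of $U_t$. The next lemma turns an equality of features at the origins into an equality on open sets.

**Lemma 3.1.** *Suppose $o\sim_{t+1}o'$. Let $U$ be $U_t$ or $U_t+\mathbb Rr^2$, with rank $\rho\ge1$, and let $u\in U^\rho$ have rank $\rho$ at some point. For every $\varepsilon>0$ there are nonempty open sets $\Omega$ and $\Omega'$, within distance $\varepsilon$ of $o$ and $o'$, that $u$ maps submersively onto the same open set $B\subseteq\mathbb R^\rho$. They can be chosen so that every $v\in U$ equals $\bar v\circ u$ on $\Omega\cup\Omega'$ for a single analytic function $\bar v$ on $B$.*

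*Proof.* Call an open set a *box* if $u$ is a submersion on it with connected fibers. By maximality of $\rho$, every $v\in U$ factors analytically through $u$ on each box. By symmetry, assume that $u$ attains rank $\rho$ in the first copy. It then does so on a dense subset of that copy, so there is a box $\Omega_0$ within distance $\varepsilon$ of $o$.

Every $x\in\Omega_0$ has a partner $y$ in the second copy with $r(y)=r(x)$ and $v(y)=v(x)$ for all $v\in U_t$. Otherwise, compactness of the sphere gives $v_1,\dots,v_n\in U_t$ and $\eta>0$ such that $\bigl(\eta-\sum_i(v_i-v_i(x))^2\bigr)_+$ vanishes on the sphere of radius $r(x)$ about $o'$. This function lies in $\mathcal C_t$ and is positive at $x$, contrary to (3.1).

By Sard's theorem, almost every value in $u(\Omega_0)$ is a regular value of $u$ in the second copy. Countably many boxes within distance $\varepsilon$ of $o'$ cover the regular points there. One of them, $\Omega_0'$, therefore contains partners over a set of values of positive outer measure. Some component $B$ of $u(\Omega_0)\cap u(\Omega_0')$ meets this set in positive outer measure. The two factorizations of each $v$ agree on that set, and hence on $B$ by analyticity. Take the preimages of $B$ in the two boxes. ∎

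### 3.2. Construction of the quotient

**Definition 3.2 (Common quotient).** A common quotient at scale $\varepsilon$ is an analytic submersion $\pi:\Omega\cup\Omega'\to B$ with the following properties. The nonempty open sets $\Omega,\Omega'$ lie within distance $\varepsilon$ of $o,o'$, and each is mapped onto $B$. Every element of $U_1$ factors through $\pi$. There is a differential operator $\mathcal L$ on $B$ with
$$
\Delta(\phi\circ\pi)=(\mathcal L\phi)\circ\pi\qquad\text{for all smooth }\phi .
\tag{3.4}
$$

By the chain rule, (3.4) holds as soon as the functions $\Delta\pi_i$ and $\Gamma_{ij}=\langle\nabla\pi_i,\nabla\pi_j\rangle$ factor through $\pi$.

**Proposition 3.3 (Existence).** *Let $T=2$ if $d=1$, and $T=\max(3,d)$ otherwise. Suppose $o\sim_To'$ and $f,f'$ are not both constant. At every scale there is a common quotient whose components belong to $U_{T-1}$.*

*Proof.* We have $\rho_1\ge1$ and distinguish three cases.

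First, suppose $\rho_1=1$. Apply Lemma 3.1 to $U_1$. If every $\bar v$ were affine, then $U_1$, and hence $\mathcal F_0$, would lie in $\operatorname{span}\{1,u\}$. This is impossible, because one of the fields takes infinitely many values. Choose $v$ and shrink $B$ so that $\bar v''\ne0$. The identity $\Delta v=\bar v''(u)|\nabla u|^2+\bar v'(u)\Delta u$ shows that $|\nabla u|^2$ factors through $u$. Thus $\pi=u$ is a common quotient.

Second, suppose $\rho_t=\rho_{t+1}$ for some $t\le T-2$. Choose $u$ of maximal rank in $U_t$ and apply Lemma 3.1 to $U_{t+1}$. By (3.2), $\pi=u$ is a common quotient.

Third, suppose $2\le\rho_1<\dots<\rho_{T-1}\le d$. Then $T=d\ge3$, $\rho_{d-2}=d-1$, and $\rho_{d-1}=d$. Choose $u\in U_{d-2}^{\,d-1}$ of rank $d-1$. Lemma 3.1 shows that it attains this rank in both copies, so some $w\in U_{d-1}$ makes $(u,w)$ of rank $d$. Apply the lemma to $U_{d-1}$, and use $(u,w)$ to identify $\Omega$ and $\Omega'$ with one small coordinate cube. The cube carries two flat metrics. The difference $L$ of their Laplacians annihilates $U_{d-1}$.

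The functions in $U_{d-2}$ do not depend on $w$. If the matrix $\Gamma=(\langle\nabla u_i,\nabla u_j\rangle)$ does not depend on $w$ either, then $\pi=u$ is a common quotient. Otherwise shrink the cube so that $\partial_w\Gamma\ne0$. Since $L$ annihilates all polynomials in $u$,
$$
L=\sum_k\alpha_k\,\partial_{u_k}\partial_w+\beta\,\partial_w^2+\gamma\,\partial_w .
$$
The identities $L\Delta^j(\phi\circ u)=0$ hold for polynomials $\phi$, and hence for smooth $\phi$. Take $\phi(u)=e^{\lambda\,\xi\cdot u}$ and put $G=\xi^\top\Gamma\xi$. For $j=1$, the coefficient of $\lambda^3$ gives $(\alpha\cdot\xi)\,\partial_wG=0$ for all $\xi$. Thus $\alpha=0$, and $L$ commutes with multiplication by functions of $u$. The leading coefficients for $j=1,2$ now give $LG=L(G^2)=0$. It follows that $\beta(\partial_wG)^2=0$, so $\beta=0$. The two metrics coincide, and $\pi=(u,w)$ is a common quotient. ∎

A common quotient is a local object, but it controls the features of every depth.

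**Lemma 3.4.** *If $\pi$ is a common quotient and $\pi(p)=\pi(q)$, then $p\sim_tq$ for all $t$.*

*Proof.* Let $\mathcal N$ be the algebra of bounded analytic functions on $M$ that factor through $\pi$ on $\Omega\cup\Omega'$. Let $\mathcal D$ be the space of bounded continuous functions whose spherical means of each radius, including zero, are constant on the fibers of $\pi$. It contains every continuous bounded pointwise limit of a sequence of its elements.

For $b\in\mathcal N$, every $\Delta^jb$ factors through $\pi$ by (3.4). The spherical means of $b$ are analytic in the radius, so $\mathcal N\subseteq\mathcal D$. Also $e^{\sigma\Delta}\mathcal D\subseteq\mathcal N$.

We prove $\mathcal F_t\subseteq\mathcal D$ by induction. For $a\in\mathcal F_0$ we have $e^{\sigma\Delta}a\in\mathcal N$, and we let $\sigma\to0$. If the $a_i$ in (2.1) lie in $\mathcal D$, then $e^{\sigma\Delta}a_i$ and $k_i*e^{\sigma\Delta}a_i$ lie in $\mathcal N$. Applying $\phi$ to them gives a uniform limit of elements of $\mathcal N$. Letting $\sigma\to0$ shows that (2.1) lies in $\mathcal D$. ∎

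## 4. Rigidity of the common quotient

We show that, in low dimensions, the two halves of a common quotient differ by a rigid motion. The principal symbol of $\mathcal L$ defines a metric on $B$ for which $\pi$ is a Riemannian submersion. Let $\rho=\dim B$ and $m=d-\rho$. In this section $X,Y,Z$ denote vector fields on $B$ and their horizontal lifts, and $v,w$ denote vertical vectors. With $D$ the Euclidean derivative, set
$$
S_Xv=(D_vX)^{\mathrm{vert}},\qquad A_XY=(D_XY)^{\mathrm{vert}} .
$$

We recall the fundamental equations of a submersion [17] for a flat total space. The map $S_X$ is symmetric and $A_XY=-A_YX$. The horizontal part of $D_vX$ is $-A_X^*v$, and that of $D_XY$ lifts the covariant derivative on $B$. The operator $\mathcal L$ and the sectional curvature of $B$ satisfy
$$
\mathcal L\phi=\Delta_B\phi+\operatorname{tr}S_{\operatorname{grad}\phi},\qquad \sec_B(X,Y)=3|A_XY|^2\quad(X,Y\text{ orthonormal}).
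\tag{4.1}
$$
Let $\nabla$ now denote the projection of $D$ to the horizontal and vertical bundles. The vanishing of the curvature of $D$ gives
$$
(\nabla_YA)_ZX=S_XA_YZ+S_ZA_XY-S_YA_ZX,
\tag{4.2}
$$
$$
(\nabla_YS)_Xv-(\nabla_vA)_YX=A_XA_Y^*v-S_XS_Yv,
\tag{4.3}
$$
$$
(\nabla_vS)_Xw=(\nabla_wS)_Xv .\tag{4.4}
$$

Call a scalar quantity *basic* if it is constant on each fiber of $\pi$ in $\Omega\cup\Omega'$. In particular, it takes the same value in the two copies. By (4.1), $\operatorname{tr}S_Y$ and $|A_XY|^2$ are basic. Horizontal derivatives of basic quantities are basic. Along a horizontal geodesic with tangent $Y$, equation (4.3) reads
$$
\nabla_YS_Y=A_YA_Y^*-S_Y^2 .
\tag{4.5}
$$
Taking the trace shows that $\operatorname{tr}S_Y^2$ is basic as well.

We shrink $B$, $\Omega$, and $\Omega'$ freely, keeping both restrictions of $\pi$ surjective. In particular, we may assume that the ranks and multiplicities below are constant.

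**Lemma 4.1.** *Suppose $d\le5$ or $A=0$. After shrinking, there is an analytic orthonormal vertical frame $E_1,\dots,E_m$ on $\Omega\cup\Omega'$ in which all components of $S$ and $A$ are basic.*

*Proof.* Suppose first that $A=0$. By (4.3), $S_XS_Y$ is symmetric, so the maps $S_X$ commute. By (4.5), $\operatorname{tr}S_Y^j$ is basic for every $j$. A common eigenframe therefore satisfies $S_XE_i=\langle n_i,X\rangle E_i$, where the $n_i$ are lifts of vector fields on $B$.

Now suppose $A\ne0$, so $\rho\ge2$ and $1\le m\le3$. If $m=1$, then $S$ is given by its trace, and $A$ is a two-form whose square is basic. A choice of sign for $E_1$ finishes this case. Otherwise $\rho\le3$, so every bivector is decomposable and the inner products between values of $A$ are basic. The Gram–Schmidt process gives a frame of the image of $A$ in which $A$ is basic.

We claim that the compression of $S_Y$ to this image is basic. If $\rho=2$, let $a=A_ZX$ for an orthonormal frame $Z,X$. Equation (4.2) becomes
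$$
\nabla_Ya=-2S_Ya,
\tag{4.6}
$$
and differentiating $|a|^2$ proves the claim. If $\rho=3$, write $A_ZX=a(Z\times X)$. Then (4.2) has the form $(\nabla_Ya)\eta=-2S_Ya\eta+\langle Y,\eta\rangle\zeta$ for a vertical vector $\zeta$. Differentiating $\langle a\eta,a\eta'\rangle$ shows that
$$
-4\langle S_Ya\eta,a\eta'\rangle+\langle Y,\eta\rangle\langle\zeta,a\eta'\rangle+\langle Y,\eta'\rangle\langle\zeta,a\eta\rangle
$$
is basic. Here $m=2$, so $a$ has a kernel. Taking $Y=\eta'$ to be a unit vector in the kernel shows that $\langle\zeta,a\eta\rangle$ is basic, and the claim follows.

Let $m=2$. If $A$ has rank two, we are done. If it has rank one, then $S_{11}$ is basic, and the two traces give $S_{22}$ and $S_{12}^2$. A choice of sign for $E_2$ makes $S_{12}$ basic.

Let $m=3$, so $\rho=2$ and $E_1=a/|a|$. For a unit vector $Y$, put $\mu_j=\langle S_Y^ja,a\rangle$. Along the geodesic with tangent $Y$, equations (4.5) and (4.6) give
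$$
\dot\mu_0=-4\mu_1,\qquad \dot\mu_1=\mu_0^2-5\mu_2,\qquad \dot\mu_2=2\mu_0\mu_1-6\mu_3 .
$$
Thus $\mu_0,\dots,\mu_3$ are basic. Write
$$
S_Y=\begin{pmatrix}s_Y&b_Y^\top\\ b_Y&N_Y\end{pmatrix}\quad\text{on }\mathbb RE_1\oplus E_1^\perp .
$$
It follows that $s_Y$, $|b_Y|^2$, $\langle N_Yb_Y,b_Y\rangle$, $\operatorname{tr}N_Y$, and $\operatorname{tr}N_Y^2$ are basic. There are three possibilities for the linear map $Y\mapsto b_Y$.

- *Rank two.* The Gram–Schmidt process makes $b$ basic. Identify $E_1^\perp$ with $\mathbb C$ and put $z=b_Y$. The traceless part of $N_Y$ is a quadratic form $z'\mapsto\operatorname{Re}((\alpha z+\beta\bar z)z'^2)$. The basic cubic $\operatorname{Re}(\alpha z^3+\beta|z|^2z)$ determines $\alpha$ and $\beta$.
- *Rank one.* Choose $E_2$ along the image so that $b$ is basic. The cubic determines $N_{22}$, and the traces determine $N_{33}$ and $N_{23}^2$. It remains to choose the sign of $E_3$.
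- *Rank zero.* The traceless parts of the $N_Y$ have basic inner products. Changes of the frame $E_2,E_3$ induce all orthogonal maps of the plane of traceless symmetric matrices, so these parts can be put in Gram–Schmidt form.

In each case all components are basic. ∎

**Proposition 4.2 (Rigidity).** *Suppose $d\le5$, or suppose that $S$ and $A$ vanish on $\Omega$. Then some rigid motion $Q$ maps a nonempty open subset of $\Omega$ into $\Omega'$ and satisfies $\pi\circ Q=\pi$ there.*

*Proof.* If $S$ and $A$ vanish on $\Omega$, they also vanish on $\Omega'$, because their norms are basic. Under either hypothesis, let $F$ be the orthogonal matrix whose columns are a lifted orthonormal frame of $B$ and the frame of Lemma 4.1. Put $\omega(\xi)=F^\top D_\xi F$. For a closed subgroup $H\subseteq O(m)$ that fixes the components of $S$ and $A$, consider the manifold
$$
\mathcal P=\bigl\{(x,y,R):\ x\in\Omega,\ y\in\Omega',\ \pi(x)=\pi(y),\ R=F(y)hF(x)^\top,\ h\in H\bigr\}.
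$$
At a point of $\mathcal P$, set $\delta(\xi)=\omega_x(\xi)-h^{-1}\omega_y(R\xi)h$. All blocks of $\omega$ except the vertical one are determined by $S$, $A$, and the metric of $B$. Hence $\delta(\xi)\in\mathfrak{so}(m)$.

It suffices to choose $H$ so that $\delta$ always takes values in its Lie algebra $\mathfrak h$. Indeed, the variation $\dot x=\xi$, $\dot y=R\xi$, $\dot h=h\delta(\xi)$ is then tangent to $\mathcal P$ and has $\dot R=0$. Its flow gives $\pi(y+R\xi)=\pi(x+\xi)$ for all small $\xi$, which is the assertion.

Subtract equations (4.2)–(4.4) at $y$ from those at $x$, identifying vectors by $R$. Since the components of $S$ and $A$ are basic, only the terms containing $\delta$ remain:
$$
\delta(Y)A=0,\qquad [\delta(Y),S_X]v=\delta(v)A_YX,\qquad [\delta(v),S_X]w=[\delta(w),S_X]v .
\tag{4.7}
$$

*The case $A\ne0$.* A skew map annihilating the image of $A$ is a multiple of $J$, where $J=0$ for $m\le2$ and $J$ generates the rotations of $E_1^\perp$ for $m=3$. Thus $\delta(Y)=\ell(Y)J$ for a linear form $\ell$. The second equation in (4.7), with $X=Y$, gives $\ell(Y)[J,S_Y]=0$ for all $Y$. One of these two linear factors vanishes identically. The same equation then gives $\delta(v)A=0$, so $\delta(v)=\ell(v)J$ as well.

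If $[J,S]$ vanishes identically, take $H=\exp(\mathbb RJ)$. Otherwise shrink so that $[J,S]\ne0$ everywhere, and take $H$ trivial. Then $\ell$ vanishes on horizontal vectors. If it did not vanish on vertical vectors, the third equation would force each $[J,S_X]$ to have rank at most one. This map is symmetric and traceless, so it would be zero. Hence $\delta=0$.

*The case $A=0$.* By (4.7), $\delta(Y)$ commutes with all $S_X$. By (4.4), the expression
$$
\langle(\nabla_{E_i}S)E_j,E_k\rangle=\langle\nabla_{E_i}E_j,E_k\rangle\,(n_j-n_k)
\tag{4.8}
$$
is symmetric in $i,j,k$. It therefore vanishes unless $n_i,n_j,n_k$ are distinct.

If there are at most two distinct $n_i$, let $H$ be the product of the orthogonal groups of the eigenspaces. Then (4.8) vanishes and $\delta(v)\in\mathfrak h$. This covers $m\le2$ and $S=0$. It also covers $\rho=1$, since a Euclidean hypersurface with constant principal curvatures has at most two distinct ones, by the theorem of Levi-Civita and Segre [3, Chapter 3].

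The remaining case is $m=3$ with distinct $n_i$. Take $H$ trivial, and note that $\delta(Y)=0$. The only possibly nonzero connection coefficients of the fibers are $\gamma_1=\langle\nabla_{E_1}E_2,E_3\rangle$ and its cyclic permutations $\gamma_2,\gamma_3$, up to sign. By (4.8),
$$
\gamma_1(n_2-n_3)=\gamma_2(n_3-n_1)=\gamma_3(n_1-n_2).
$$
Either all $\gamma_i$ vanish or none does, and $\gamma_1\gamma_2+\gamma_2\gamma_3+\gamma_3\gamma_1=0$. The Gauss equation for the fibers gives
$$
\langle n_1,n_2\rangle=-\gamma_1\gamma_2+(\gamma_1+\gamma_2)\gamma_3=-2\gamma_1\gamma_2
$$
and its cyclic permutations. Thus the $n_i$ determine $(\gamma_1,\gamma_2,\gamma_3)$ up to a common sign. Reversing $E_1$ reverses that sign, so the frame can be chosen to make the $\gamma_i$ basic. Then $\delta=0$. ∎

Periodic fields satisfy the second hypothesis in every dimension.

**Lemma 4.3.** *If $f$ is periodic, then $S$ and $A$ vanish on $\Omega$ for the quotients of Proposition 3.3.*

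*Proof.* In the first copy, $\pi$ extends to a periodic analytic map $u$ on $\mathbb R^d$. Where its Gram matrix $\Gamma$ is invertible, let $\Pi=I-du^\top\Gamma^{-1}du$ and
$$
V=\sum_{i,j}(\Gamma^{-1})_{ij}\operatorname{tr}(\Pi\operatorname{Hess}u_j)\operatorname{grad}u_i .
$$
This field is periodic, becomes analytic after multiplication by $(\det\Gamma)^2$, and satisfies $\langle V,Y\rangle=\operatorname{tr}S_Y$ on $\Omega$.

Fix $x\in\Omega$ and a lifted field $Y$. For small $t$, the map $z\mapsto z+tY(z)$ sends the fiber through $x$ locally into a fiber, because horizontal lifts of geodesics are straight lines. Its squared Jacobian at $x$ is the polynomial
$$
P(t)=\det(I+2tS_Y+t^2N),\qquad N=S_Y^2+A_YA_Y^* .
$$
The first variation of volume gives $P'(t)/(2P(t))=\langle V(x+tY),Y\rangle$, with $Y=Y(x)$. After clearing denominators, this identity extends to all real $t$.

There are $t_n\to\infty$ with $t_nY\to0$ modulo the period lattice. For small $t$, periodicity yields $(P'/P)(t)=\lim_n(P'/P)(t+t_n)=0$. Thus $P$ is constant. Since $\ker N\subseteq\ker S_Y$, the degree of $P$ is twice the rank of $N$. Hence $N=0$, and $S_Y=0$ and $A_Y=0$. ∎

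## 5. Completeness of two layers in the plane

With only two layers, Lemma 3.1 matches $U_1$ but not the inner products (3.2). We compensate by using the first nonlinearity, which gives access to every level set of the input. In this section $(r,\theta)$ are polar coordinates in the plane.

An *annihilator* of $f$ is a nonzero analytic differential operator of order at most two, on a connected open subset of $\mathbb R^2\setminus\{0\}$, that annihilates all radial functions and the restriction of $U_1$ to the first copy. It has the form
$$
(\alpha\partial_r+\beta\partial_\theta+\gamma)\,\partial_\theta .
\tag{5.1}
$$

**Lemma 5.1.** *Suppose $f$ is not radial and has an annihilator. There is a function $s$, equal either to $|x-b|$ with $b\ne0$ or to $\langle x,e\rangle$ with $|e|=1$, with the following property. Wherever $(r,s)$ are local coordinates, $\partial_r\partial_s$ annihilates $U_1$. Every annihilator is a multiple of $\partial_r\partial_s$ on a dense open subset of its domain.*

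*Proof.* Let $k$ be the largest dimension spanned at a point by the vectors $(v_{r\theta},v_{\theta\theta},v_\theta)$, $v\in U_1$. By hypothesis and analyticity, $k\le2$. Cramer's rule gives an annihilator $L_0$ on all of $\mathbb R^2\setminus\{0\}$. If $k\le1$, it gives one with $\alpha\equiv0$. Letting $\sigma\to0$, we see that $L_0$ annihilates the distributions $\Delta^j(g\circ f)$.

Let $f_1$ be a nonradial component of $f$. The first nonzero coefficient among $\alpha,\beta,\gamma$ has finitely many zeros on all but countably many circles about the origin. By continuity of $f_1$, there is a point $p$ where this coefficient is nonzero and $f_1$ is nonconstant on every circular arc around $p$. On each such arc, the functions $g\circ f_1$ span an infinite-dimensional space. They cannot all solve a regular linear ordinary differential equation. Hence $\alpha\not\equiv0$, $k=2$, and $\alpha(p)\ne0$.

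Choose an analytic first integral $s$ of $\alpha\partial_r+\beta\partial_\theta$ so that $(r,s)$ are coordinates on a rectangle around $p$. There $L_0v=0$ takes the form $\partial_r(\kappa^{-1}\partial_sv)=0$, with $\kappa>0$ analytic and $\kappa(r_0,\cdot)=1$ for $r_0=|p|$. Every continuous solution satisfies, for each $r$,
$$
\partial_sv(r,\cdot)=\kappa(r,\cdot)\,\partial_sv(r_0,\cdot)
\tag{5.2}
$$
in the sense of distributions. By bounded pointwise convergence, (5.2) also holds for the indicator $\chi_a$ of $\{f_1>a\}$. Consequently $\chi_a(r,\cdot)-\kappa(r,\cdot)\chi_a(r_0,\cdot)$ has bounded derivative, and it agrees almost everywhere with a continuous function.

Let $a$ lie strictly between two values of $f_1(r_0,\cdot)$. There is a point $s_a$ such that $\chi_a(r_0,\cdot)$ takes both values on sets of positive measure in every neighborhood of $s_a$. Necessarily $f_1(r_0,s_a)=a$. At $s_a$, the continuous function just found has its value in both $\{0,1\}$ and $\{-\kappa,1-\kappa\}$. This forces $\kappa(r,s_a)=1$. There are uncountably many points $s_a$, so $\kappa\equiv1$ by analyticity.

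Thus $L_0$ is a multiple of $\partial_r\partial_s$ on the rectangle. Both $f_1$ and $f_1^2$ are sums of a function of $r$ and a function of $s$. Since $f_1$ depends on $s$, it does not depend on $r$. Writing $g\circ f_1=\psi(s)$, the equation $L_0\Delta(g\circ f_1)=0$ becomes
$$
\partial_s\bigl(\psi''\,\partial_r|\nabla s|^2+\psi'\,\partial_r\Delta s\bigr)=0 .
$$
Fix $r$. If this ordinary differential equation were nontrivial, it would be regular on an interval where $f_1$ is nonconstant. It would then have an infinite-dimensional solution space, which is impossible. Hence $|\nabla s|^2$ and $\Delta s$ are functions of $s$.

The level curves of $s$ are therefore parallel curves of constant curvature. After reparametrization, $s$ has one of the two stated forms, and $b\ne0$ because $(r,s)$ are coordinates. Put $b$ or $e$ on the first axis, and let $Y$ be the rotation or translation field that preserves $s$. The equation $\partial_r\partial_sv=0$ is
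$$
Y\bigl(x_2^{-1}\partial_\theta v\bigr)=0 .
\tag{5.3}
$$
After multiplication by $x_2^2$, it extends analytically to the plane for $v\in U_1$. The last assertion follows from $k=2$. ∎

**Proposition 5.2 (Two-layer completeness).** *For $d=2$, depth two is complete on $\mathcal X$.*

*Proof.* Suppose $o\sim_2o'$. The fields have the same distribution of values on each circle about the origin. If one is radial, they are equal. Otherwise $U_1+\mathbb Rr^2$ has rank two. For each $\varepsilon>0$, Lemma 3.1 gives an analytic diffeomorphism $\tau:\Omega\to\Omega'$ of connected open sets such that
$$
|\tau x|=|x|<\varepsilon,\qquad v\circ\tau=v\quad(v\in U_1).
$$
If some $\tau$ is an isometry, it is the restriction of an element of $O(2)$, and (3.3) completes the proof. Assume that none is.

Identify $\Omega'$ with $\Omega$ by $\tau$, and let $\Delta'$ be the transported Laplacian. Then $L=\Delta-\Delta'$ is an annihilator of both fields. Lemma 5.1 supplies functions $s$ and $s'$ on the two planes, independent of $\varepsilon$. After shrinking $\Omega$, the operator $L$ is a nonvanishing multiple of both $\partial_r\partial_s$ and $\partial_r\partial_{s'}$. Comparing symbols shows that $ds'$ is parallel to $ds$. Since $Ls=L(s^2)=0$, the form $ds$ has length one in both metrics and $\Delta's=\Delta s$. Hence
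$$
s'=\pm s+c,\qquad \Delta's'=\pm\Delta s
\tag{5.4}
$$
for a constant $c$.

The Laplacian of a distance function $s$ is $1/s$, and that of a linear function is zero. Thus $s$ and $s'$ have the same type. If they are distances to $b$ and $b'$, then (5.4) gives $s'=s$. It follows that $\bigl||b|-|b'|\bigr|<2\varepsilon$ for every $\varepsilon$, so $|b|=|b'|$. By the law of cosines, the two metrics then agree in the coordinates $(r,s)$, contrary to our assumption.

Hence both functions are linear. After rotations, $s=x_1$ and $s'=y_1$, and $|c|<2\varepsilon$. For $v\in U_1$, equation (5.3) gives
$$
\partial_\theta v=-x_2\,w(x_1)\ \text{ in the first copy},\qquad \partial_\theta v=-y_2\,\tilde w(y_1)\ \text{ in the second},
$$
with $w,\tilde w$ analytic on $\mathbb R$. These are the derivatives of $v$ with respect to $s$ and $s'$ at fixed $r$. By (5.4), $w(s)=\pm\tilde w(\pm s+c)$ on an interval, and hence on $\mathbb R$.

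Let $\varepsilon\to0$ along a sequence with constant sign, and put $Q=\operatorname{diag}(\pm1,1)$. We obtain $\partial_\theta(v-v\circ Q)=0$. The circular means of this difference vanish by (3.1). Thus $v=v\circ Q$ for all $v\in U_1$, and (3.3) applies. ∎

## 6. Universal approximation by isotropic networks

The existence and rigidity of common quotients now give the approximation theorem.

**Theorem 6.1 (Universal approximation at fixed depth).** *Let $T=\max(2,d)$.*

1. *For $d\le5$, depth $T$ is universal on $\mathcal X$.*
2. *For every $d$, depth $T$ is universal on the periodic fields.*
3. *For every $d$, depth $T$ approximates every isotropic network of any depth on $\mathcal X$.*

*Proof.* For $d=2$, all three claims follow from Proposition 5.2 and Lemma 2.4. Let $d\ne2$ and suppose $o\sim_To'$. If both fields are constant, they are equal. Otherwise Proposition 3.3 gives a common quotient at every scale $\varepsilon$.

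Suppose $d\le5$ or $f$ is periodic. Proposition 4.2, Lemma 4.3, and (3.3) give a rigid motion $Q_\varepsilon$ with $f'\circ Q_\varepsilon=f$. It maps a point of $\Omega$ into $\Omega'$, so $|Q_\varepsilon(0)|<2\varepsilon$. As $\varepsilon\to0$, a subsequence converges to some $Q\in O(d)$ with $f'\circ Q=f$. Lemma 2.4 proves the first two claims.

In general, Lemma 3.4 shows that all features agree at some pair of points within distance $\varepsilon$ of $o$ and $o'$. By continuity, $o\sim_to'$ for every $t$. Every isotropic network is therefore constant on the classes of $\sim_T$, and Lemma 2.4 proves the third claim. ∎

**Remark 6.2 (Zonal networks).** A field $f$ on $S^2$ extends to $\hat f(x)=(|x|,\,|x|f(x/|x|))$ on $\mathbb R^3$. Restricted to a sphere about the origin, a radial convolution is an integral over concentric shells of zonal convolutions. By induction, equality of the zonal features of depth $t$ at two points implies equality of the Euclidean features of depth $t$ along the corresponding rays. A rigid motion relating two extended fields fixes the origin because of the first channel. Thus three zonal layers are complete on $S^2$. The proof of Lemma 2.4 makes them universal for continuous $O(3)$-equivariant operators.

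The restrictions on dimension and depth cannot be removed. The third example below uses a classical isoparametric quartic [3, Chapter 3]. Its quotient has an isometry that does not lift, as observed in [14, Remark 2].

**Proposition 6.3 (Obstructions to universality).** *The following hold on $\mathcal X$, already for scalar inputs.*

1. *Depth one is not universal in any dimension.*
2. *Depth two is not universal for $d\ge4$.*
3. *For $d\ge6$, there is a target that no sequence of isotropic networks approximates, even with unbounded depth.*

*Proof.* By the proof of Lemma 2.4, it suffices to give equivalent fields that are not related by $O(d)$.

*One layer.* The fields $x_1(1-|x|)$ and $x_1\bigl|1-|x|\bigr|$ have the same distribution on every sphere about the origin. An orthogonal map relating them would have to both fix and reverse the first coordinate.

*Two layers.* Let $z$ denote the first four coordinates, and consider the five-dimensional space
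$$
\mathcal M=\left\{\begin{pmatrix}tI&C^\top\\ C&-tI\end{pmatrix}:\ t\in\mathbb R,\ C\in\mathbb R^{2\times2}\right\}.
$$
The eigenvalues of such a matrix are $\pm(t^2+\sigma_j^2)^{1/2}$, where $\sigma_1,\sigma_2$ are the singular values of $C$. Each element is therefore orthogonally conjugate to its negative.

Choose orthogonal matrices $O_1,\dots,O_4$ that span $\mathbb R^{2\times2}$. Put $C_i=iO_i$ for $i\le4$ and $C_5=0$. The orthogonal reflections $M_i$ in the graphs of the $C_i$ belong to $\mathcal M$ and span it. These five planes meet pairwise only at zero, and so do their orthogonal complements. For small $\eta>0$, at most one summand of
$$
f_\pm=\sum_{i=1}^5 i\,\bigl(\pm z^\top M_iz-(1-\eta)|z|^2\bigr)_+
$$
is nonzero at any point.

Hence $g\circ f_\pm$ is a constant plus five terms, the $i$th depending only on $|z|^2$ and $\pm z^\top M_iz$. By symmetry, radial convolution preserves this form and acts in the same way for both signs. Every feature in $\mathcal F_1$ thus equals $G\bigl(|z|^2,(\pm z^\top M_iz)_i\bigr)$ for a single function $G$. For $z$ uniform on a sphere, every linear combination of the $z^\top M_iz$ has a symmetric law, so their joint law is symmetric. Therefore $(f_+,0)\sim_2(f_-,0)$.

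Suppose $f_-\circ Q=f_+$ with $Q\in O(d)$. Comparing the kernels and largest eigenvalues of the quadratic pieces shows that $Q$ preserves $\mathbb R^4$ and that $Q^\top M_iQ=-M_i$ for all $i$. This identity extends to $\mathcal M$. Taking $C=0$ shows that $Q$ is off-diagonal, with upper and lower blocks $Q_1,Q_2$. Then $Q_1^\top C^\top Q_2=-C$ for all $C$. The choice $C=I$ gives $Q_2=-Q_1$, so $C^\top=Q_1CQ_1^\top$ for all $C$. This is impossible, because transposition reverses products.

*Arbitrary depth.* Regard the first six coordinates as $z\in\mathbb C^3$, and write $z\cdot z=\sum_jz_j^2$. Let $p=|z|^2$ and $f=|z|^4-2|z\cdot z|^2$. Direct computation gives
$$
\Delta p=12,\quad\Delta f=0,\quad|\nabla p|^2=4p,\quad\langle\nabla p,\nabla f\rangle=8f,\quad|\nabla f|^2=16p^3 .
$$
The field $f'=-f$ satisfies the same identities. Define $\pi$ on $M$ as $(p,f)$ in the first copy and $(p,f')$ in the second. The Laplacian preserves the polynomials in $\pi$. So do spherical means, which act on polynomials as finite sums of powers of $\Delta$. By the Stone–Weierstrass theorem, spherical means preserve all continuous functions that are constant on the fibers of $\pi$. Induction shows that every feature is such a function, so $o\sim_to'$ for all $t$.

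An orthogonal map with $f\circ Q=-f$ preserves the critical set $\{z=0\}$, and hence acts on $\mathbb C^3$ as a real linear map. It sends $\mathbb R^3$, where $f=-p^2$, into the set $\{f=p^2\}=\{z\cdot z=0\}$. The complex span of the image would be a totally isotropic subspace of dimension at least two. A nondegenerate quadratic form on $\mathbb C^3$ has no such subspace. ∎

## 7. Discussion and perspective

For continuous fields in the plane and in space, oriented hidden features are not needed for universal approximation of operators equivariant under all rigid motions. Two radial convolution layers suffice in the plane and three suffice in space. In any dimension, layers beyond $\max(2,d)$ do not enlarge the class of approximable operators. The failure in dimension six is geometric and persists at every depth, but it does not occur for periodic inputs.

The smallest universal depth is exactly two for $d=1,2$. We have not determined it in the other three dimensions. It is two or three for $d=3$, three or four for $d=4$, and between three and five for $d=5$.

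The results concern exact convolutions and allow the widths and kernel supports to depend on the target and the accuracy. They give no approximation rates. Whether steerable networks, or deeper isotropic networks, reach a given accuracy with substantially fewer channels remains open.
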